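# Sharp limits on honest price oscillations under memoryless dynamic pricing in on-demand mobility

Claude

*Autonomous unpublished manuscript*

**Repeated price surges in ride-hailing are read as a sign that drivers go offline on purpose. But how strongly can the price oscillate when nobody does? Here we answer this question for stationary markets with a fixed fleet, in which prices and local booking rates depend only on the current idle supply. Whatever the pricing rule, demand curve, fleet size, network and distribution of trip times, the spectrum of price changes is at most twice its white-noise level. The factor two is attained. It follows from a finite-time inequality that yields tests without fitted parameters, and it has a counterpart for prices sampled at intervals shorter than every trip. We then determine exactly how much a large fleet at one location can earn undetected, assuming linear surge pricing and demand, customers who decide at once, one bounded pause per ride, and a record of every single price change. Below a critical pause length, drivers can gain, but one test exposes every gain that does not vanish with fleet size. Above it, they can gain while producing exactly the price statistics of an honest market.**

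## Introduction

Ride-hailing platforms raise fares when few drivers are available, and drivers can exploit this by switching off their apps together. Schröder, Storch, Marszal and Timme [1] explained the incentive and searched the price records of 137 routes for its traces. They flagged locations whose price changes resemble those at Reagan National Airport (DCA), where the practice had been reported, and noted that resemblance is not proof. Later work established when withholding pays, when it sustains price cycles in equilibrium, and how platforms can respond [2–4]. However, cycles can also arise without strategic drivers [5]. Even in the simplest model, a returning driver undoes the price rise caused by an earlier departure. An honest fleet is thus a delayed feedback loop with oscillations of its own.

To our knowledge, nobody has asked how strong these honest oscillations can be. Two lines of work come closest. In economics, tests that competitive markets pass regardless of their parameters are known for auctions [6,7], as are cartels that shape their prices to escape detection [8,9]. In statistical physics, Dechant [10] bounded the spectral peaks of Markov processes by their entropy production. That bound gives no constraint for one-way routes or fixed trip times, where the entropy production is infinite.

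Here we derive a sharp bound that involves neither entropy production nor any parameter of the market. It covers stationary networks whose prices and booking rates have no memory. We extend it to sampled prices and bound the correction caused by other demand. In the single-origin model of [1], with customers who decide at once and fully resolved price changes, it leads to the exact large-fleet phase diagram of hidden withholding.

## Results

Consider $N$ drivers moving between finitely many zones, with $n_i$ of them idle in zone $i$. Bookings in that zone occur at an arbitrary rate $\lambda_i(n_i)$, which combines the local pricing rule and the demand curve. Trips have arbitrary random destinations and durations, with mean duration $\bar t$. The observed price $p=f(n)$ is any function of the idle counts, for example a rounded local fare. We call such a market in its stationary state an *honest city* (see Methods). The dynamic model of [1] is a special case when conditions are constant, drivers stay online and customers decide at once.

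Imagine a gambler who bets on the price by the clock. A *betting rule* is a fixed measurable function $b(t,p,p')=-b(t,p',p)$ with values in $[-1,1]$. If the price changes at times $t_k\in[0,L]$, the gambler's final wealth is

$$W=\prod_k\big[1+b\big(t_k,p(t_k^-),p(t_k^+)\big)\big].$$

Let $S(\omega)$ be the power spectrum of the price, so that $\omega^2S(\omega)$ is the spectrum of its changes. Let $Q$ be the mean sum of squared price changes per unit time. Uncorrelated changes would give $\omega^2S=Q$.

**Result 1.** *In every honest city, for every $L$ and every betting rule,*

$$\mathbb E\sqrt W\le 1. \tag{1}$$

*Consequently, at almost every frequency,*

$$\omega^2S(\omega)\le 2Q. \tag{2}$$

*The exponent $1/2$ cannot be raised and the factor $2$ cannot be lowered.*

The reason is that bookings are unpredictable forward in time, while returns are equally unpredictable backward in time. Their systematic effects on the price cancel exactly. For reversible Markov processes the factor in Eq. (2) is one [10]. Delays, one-way traffic and nonlinear pricing together can at most double it.

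A single driver with booking rate $k$ and fixed round-trip time $T$ attains the bound:

$$\frac{\omega^2S(\omega)}{Q}=\frac{2}{1+\big[\cot(\omega T/2)+2k/\omega\big]^2}. \tag{3}$$

This honest market produces surges of identical height and duration, and reaches the value two at a period between $T$ and $2T$. The 30 to 40 minute periodicity at DCA, where a round trip takes about 30 minutes [1], lies in this range. The position of such a peak therefore says little. Its height relative to $Q$ is what can rule out an honest city.

Equation (1) also gives tests for finite records, since $\Pr(W\ge\alpha^{-2})\le\alpha$. For example, fix a timetable that labels each moment "up" or "down", and stake the fraction $1-2q$ on it, with $0\le q\le 1/2$. Then

$$\Pr(\text{at least }J\text{ price changes, at most a fraction }q\text{ against the timetable})\le 2^{-J[1-H(q)]/2},$$

where $H$ is the binary entropy in bits. Another choice of stakes gives, for every bounded function $h$ and price changes $\Delta p_k$,

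$$\mathbb E\exp\sum_k\big[h(t_k)\Delta p_k-h(t_k)^2\Delta p_k^2\big]\le1. \tag{4}$$

Public price records do not show every change. Many changes may cancel between two samples, so $Q$ can be far larger than it appears. Nevertheless, a bound survives that involves only the mean squared differences $\gamma(t)=\mathbb E[p(t)-p(0)]^2$.

**Result 2.** *Suppose that every trip in an honest city lasts at least $\delta$, where $0<\delta<\bar t$. Then for all $t>0$,*

$$\gamma(t)\le\frac{2\,(1+t/\delta)}{1-\delta/\bar t}\;\gamma(\delta). \tag{5}$$

*The factor $2$ cannot be lowered.*

This caps the variance ratio [11] of the sampled price, however many events occur between samples. For $\delta=2$ min and $\bar t=30$ min it requires $\gamma(16)/\gamma(2)\le19.3$. A sinusoid with a period of 40 minutes has a ratio of about 37.

Flight schedules and waiting customers make bookings depend on more than the current supply. Their effect can be bounded explicitly.

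**Result 3.** *Take an honest city and replace its booking rates by bounded rates $a_i(t)$ that may depend on time and on the past, and vanish when $n_i=0$. Suppose the initial distribution is at most $M$ times the stationary distribution of the honest city. Then for every betting rule, with probability at least $1-\alpha$,*

$$\ln W\le 2\chi+4\ln\frac M\alpha,\qquad \chi=\int_0^L\sum_{i:\,n_i>0}\frac{[a_i(t)-\lambda_i(n_i)]^2}{\lambda_i(n_i)}\,dt. \tag{6}$$

A large $W$ thus states how much demand variation an innocent explanation must supply.

We now reverse the question: how much can drivers earn without being exposed? Take the single-origin model of [1] with customers who decide at once, and let fleet and demand grow in proportion (see Methods). When a fraction $x$ of the fleet is idle and online, the fare is $P(x)$ and the booking rate per driver is $\rho(x)$. Surge pricing starts below $x_{\rm th}$. A fare $p$ yields the earning rate $R(p)$ per driver, which is largest at $p^*=P(x^*)$. As in [1], each driver may pause once between two rides, for at most a time $\tau$. Otherwise drivers may coordinate in any way.

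Define

$$\tau_c=\frac{1-x_{\rm th}}{\rho(x_{\rm th})}-\bar t,\qquad \tau^*=\frac{1-x^*}{\rho(x^*)}-\bar t,$$

and let $p_\tau=P(x_\tau)$, where $x_\tau$ is the unique solution of

$$x+\big(\bar t+\min\{\tau,\tau^*\}\big)\rho(x)=1. \tag{7}$$

An auditor sees every price change in $[0,L]$. From the time variance $\sigma^2$ of the price and the sum $V$ of its squared changes, the auditor computes

$$\mathcal T=\sum_{m\ge1}\frac{\cosh(\sqrt2\,m\sigma)\,e^{-m^2V}}{m(m+1)}.$$

Let $\Pi$ be the fares booked in $[0,L]$ per driver and unit time.

**Result 4.** *In this model, with switches registered one at a time, the following hold for each $\tau>0$.*

*(a) If every driver pauses for $\min\{\tau,\tau^*\}$ after every ride, the stationary price process has exactly the law of an honest city. Mean earnings tend to $R(p_\tau)$ as $N\to\infty$.*

*(b) Every honest city satisfies $\Pr(\mathcal T\ge1/\alpha)\le\alpha$. For each $\varepsilon>0$ and each sufficiently large $L$, there are $c,C>0$ such that, for all large $N$, all strategies and all initial states,*

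$$\Pr\big(\Pi\ge R(p_\tau)+\varepsilon\ \text{ and }\ \mathcal T<e^{cN}\big)\le C/N.$$

*(c) For all large $N$, periodic collective pauses give long-run mean earnings that exceed $R(p_{\rm base})$ by a positive constant independent of $N$.*

Hence $R(p_\tau)$ is the exact large-fleet limit on earnings that can be hidden from all tests valid for honest cities. With the parameter ratios that [1] chose for DCA, the phase diagram is as follows ($\tau$ in minutes).

| Longest pause | Best hidden fare (USD) | Hidden earnings (USD/h) | Regime |
|---|---|---|---|
| $0<\tau\le\tau_c=20$ | $16$ | $12$, as for honest drivers | Gains are possible but exposed |
| $20<\tau<\tau^*\approx63.6$ | $54-4066/(87+\tau)$ | between $12$ and $14.39$ | Gains up to $R(p_\tau)$ can be hidden |
| $\tau\ge\tau^*$ | $27$ | $14.39$ | The collective optimum can be hidden |

The 20 minute pause used in the simulations of [1] lies exactly on the first boundary.

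## Discussion

An honest city can produce regular surges, but it cannot concentrate more than twice the white-noise level of price changes at any frequency. This turns a comparison between cities into a test of a precise hypothesis. The proofs apply to any function of the counts, so they also cover the Erlang and Engset loss systems with general holding times.

Result 4 shows what a search through prices can find. Drivers who accept only short pauses must move the price up and down to gain anything. Drivers who accept long pauses can imitate a city with longer trips. A quiet price record is therefore compatible with the most profitable cartel, and exposing that cartel requires outside information, such as fleet sizes and trip durations.

The results have clear limits. We have not analysed empirical data. A violation shows that some assumption of the honest city fails, and a pricing algorithm with memory is one possible cause. Moving averages also add memory, so Eq. (5) must be applied to unsmoothed samples. Waiting customers, which the simulations of [1] include, are covered only by Result 3. The strategies in Result 4 are not claimed to be equilibria. Finally, the limit on hidden earnings remains open when the auditor sees only sampled prices or merged switches.

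## Methods

**Honest cities.** The booking rates satisfy $\lambda_i(0)=0$ and $\lambda_i(k)>0$ for $k\ge1$. A driver booked in zone $i$ becomes idle in zone $j$ after a time $T>0$, where $(j,T)$ is drawn independently from a law $G_{ij}(dT)$. The routing matrix $G_{ij}((0,\infty))$ is irreducible with stationary probability vector $\theta$, and $\bar t=\sum_{ij}\theta_i\int T\,G_{ij}(dT)<\infty$. With $|n|=\sum_in_i$, the stationary state is

$$\pi(n)\propto\frac{\bar t^{\,N-|n|}}{(N-|n|)!}\prod_i\frac{\theta_i^{n_i}}{\lambda_i(1)\cdots\lambda_i(n_i)}. \tag{8}$$

Given $n$, the trips under way are independent. Their origin, destination, duration and age $s\in(0,T)$ have law $\theta_iG_{ij}(dT)\,ds/\bar t$. The spectral measure of the price is written $S(\omega)\,d\omega/2\pi$.

**Single-origin model.** Requests form a Poisson process of rate $N\lambda_0$. Each customer's willingness to pay is uniform on $[p_{\rm base},p_{\max}]$, and the customer books at once or leaves. Round-trip times are independent and identically distributed, with mean $\bar t$ and upper bound $t_{\max}$. We set

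$$P(x)=p_{\rm base}+p_s\Big(1-\frac{x}{x_{\rm th}}\Big)_+,\qquad \rho(x)=\lambda_0\frac{p_{\max}-P(x)}{p_{\max}-p_{\rm base}},\qquad R(p)=\lambda_0\,p\,\frac{p_{\max}-p}{p_{\max}-p_{\rm base}}.$$

Bookings occur at rate $N\rho(x)$ when $x>0$. We assume $x_{\rm th}+\lambda_0\bar t<1$, so that a large honest fleet has no sustained surge, and

$$0<p_{\rm base}<p^*=p_{\max}/2<p_{\rm base}+p_s<p_{\max}.$$

The values from [1] are $\lambda_0=1/80$ per minute, $x_{\rm th}=3/8$, $\bar t=30$ min, $p_{\rm base}=16$, $p_s=20$ and $p_{\max}=54$.

**Strategies.** A strategy may be randomized and centrally coordinated, but cannot foresee requests. Between consecutive rides each driver is offline for at most one interval, of length at most $\tau$, which may begin at the moment of return. As in [1], the online driver who returned first is dispatched first. Simultaneous switches are processed in sequence, and each contributes its own price change to $V$.

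**Earlier tools.** The product form (8) and its time reversal are classical [12]. Pairing a forward with a backward martingale goes back to Lyons and Zheng [13], and was used to bound displacements of reversible chains in [14]. Here the two martingales collect different events, which removes the need for the price to be reversible or Markov. Testing by betting is described in [15], and we use standard likelihood ratios for point processes [16].

## Appendix

Section S1 describes an honest city in reversed time. Section S2 proves Results 1 and 3, Section S3 proves Result 2, and Section S4 proves Result 4.

### S1. Time reversal

We show that the state (8) is stationary, and that the time reversal of an honest city is the honest city with the same $\lambda_i$ and trips $G^*_{ji}=\theta_iG_{ij}/\theta_j$. The two cities share $\theta$, $\bar t$ and $\pi$.

Label the drivers and let each booking select a uniformly random idle driver in its zone. This does not affect the counts. A record on $[0,L]$ includes the complete trips under way at both ends.

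First take $\lambda_i(k)=k$. The drivers are then independent semi-Markov processes. A stationary semi-Markov process reverses to the one with the reversed embedded chain and the same sojourn laws, which proves the claim in this case. Almost surely no two events coincide.

For general rates put $r_i(k)=\lambda_i(k)/k$ and $\Phi(n)=\prod_i\prod_{k=1}^{n_i}r_i(k)^{-1}$. Relative to the independent case, the record started from (8) has density proportional to

$$\Phi(n(0))\prod_{\rm bookings}r_i(n_i(t^-))\;\exp\Big(-\int_0^L\sum_i[\lambda_i(n_i)-n_i]\,dt\Big).$$

A booking multiplies $\Phi$ by $r_i(n_i(t^-))$, and a return divides it by $r_i(n_i(t^+))$. Therefore

$$\Phi(n(0))\prod_{\rm bookings}r_i(n_i(t^-))=\Phi(n(L))\prod_{\rm returns}r_i(n_i(t^+)).$$

The density thus has the same form in reversed time. The reversed record is that of the starred city started from its own state (8). In particular, the state at time $L$ again has law (8), with the stated law of trips.

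### S2. Fluctuations of honest prices

#### S2.1 The wealth inequality

With $e_i$ the $i$th unit vector, define

$$I=\int_0^L\sum_{i:\,n_i>0}\lambda_i(n_i)\,b\big(t,f(n),f(n-e_i)\big)\,dt,$$

$$X=e^{-I}\prod_{\rm bookings}(1+b),\qquad X^*=e^{I}\prod_{\rm returns}(1+b).$$

In the products, $b$ is evaluated at $(t,p(t^-),p(t^+))$. Events that leave the price unchanged contribute a factor one, so $W=XX^*$.

The variable $X$ is the final value of the stochastic exponential of a compensated sum over bookings. This is a nonnegative local martingale starting at one, so $\mathbb EX\le1$.

A return from $n-e_i$ to $n$ at time $t$ is, in reversed time, a booking from $n$ to $n-e_i$. By antisymmetry its factor is $1-b(t,f(n),f(n-e_i))$. Hence $X^*$ is the variable $X$ of the reversed city for the rule $-b(L-t,\cdot,\cdot)$. By S1, $\mathbb EX^*\le1$. The Cauchy–Schwarz inequality gives

$$\mathbb E\sqrt W\le\sqrt{\mathbb EX\;\mathbb EX^*}\le1.$$

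For Eq. (4), choose $b=\tanh[2h(t)(p'-p)]$ and use

$$\sqrt{1+\tanh 2z}=e^z/\sqrt{\cosh2z}\ge e^{z-z^2}.$$

#### S2.2 The spectrum and sharpness

Suppose that $\mathbb EW^\nu\le1$ for some $\nu>0$, all $L$ and all rules. Take $b=\epsilon h(t)(p'-p)$ with $h$ bounded and $|\epsilon|$ small. The number of events is dominated by $N$ plus twice a Poisson variable, so we may expand in $\epsilon$ under the expectation. The first order vanishes by stationarity. The second gives

$$\mathbb E\Big(\int h\,dp\Big)^2\le\frac1\nu\,\mathbb E\sum_kh(t_k)^2\Delta p_k^2=\frac Q\nu\int h^2\,dt. \tag{S1}$$

This extends to complex $h$ by adding the inequalities for the real and imaginary parts. Let $\mu$ be the spectral measure of $p$. For smooth $h$ with compact support, Eq. (S1) reads

$$\int|\hat h|^2\omega^2\mu(d\omega)\le\frac Q\nu\int|\hat h|^2\frac{d\omega}{2\pi}.$$

Modulating and dilating $h$ makes $|\hat h|^2$ an approximate identity at any frequency. Thus $\mu$ has a density away from zero, and $\omega^2S\le Q/\nu$. With $\nu=1/2$ this is Eq. (2).

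For the single driver, price changes alternate in sign. The gaps between them are independent, with transforms $\phi_1=k/(k+i\omega)$ and $\phi_2=e^{-i\omega T}$. Summing the geometric series over pairs of changes gives

$$\frac{\omega^2S}{Q}=1+\mathrm{Re}\,\frac{2\phi_1\phi_2-\phi_1-\phi_2}{1-\phi_1\phi_2}=\mathrm{Re}\Big[\Big(\frac1{1-\phi_2}+\frac k{i\omega}\Big)^{-1}\Big].$$

Since $1/(1-\phi_2)=\frac12-\frac i2\cot(\omega T/2)$, this is Eq. (3). The bracket there is positive at $\omega T=\pi$ and tends to $-\infty$ as $\omega T\uparrow2\pi$, so it has a zero in between. By continuity the factor two is optimal, and $\nu>1/2$ is impossible. ∎

#### S2.3 General demand

Let $\mathbb E_0$ refer to the honest city. Given the initial state, the modified market has likelihood ratio

$$\Lambda=\prod_{\rm bookings}\frac{a_i}{\lambda_i}\;\exp\Big(-\int_0^L\sum_i(a_i-\lambda_i)\,dt\Big).$$

The variable $\Lambda^2e^{-\chi}$ has the same form with $a_i$ replaced by $a_i^2/\lambda_i$, so its mean under $\mathbb E_0$ is at most one. Hence

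$$\mathbb E\big[W^{1/4}e^{-\chi/2}\big]\le M\,\mathbb E_0\big[\Lambda e^{-\chi/2}W^{1/4}\big]\le M\sqrt{\mathbb E_0[\Lambda^2e^{-\chi}]\;\mathbb E_0\sqrt W}\le M.$$

Markov's inequality gives Eq. (6). ∎

### S3. Sampled prices

We approximate $f$ by a function $F$ whose squared changes are controlled by $\gamma(\delta)$, and then apply Result 1 to $F$.

#### S3.1 Short-time transition operators

On the finite-dimensional space $L^2(\pi)$, let

$$K_vf(n)=\mathbb E[f(n(v))\mid n(0)=n],\qquad Y_v=1-K_v.$$

Then $\gamma(v)=2\langle f,Y_vf\rangle$.

Let $v\le\delta$. Given $n(0)$, each busy driver independently returns to zone $j$ during $(0,v)$ with time density $\theta_j/\bar t$. No trip that starts in this interval ends in it. Hence $K_v$ depends on the trips only through $\theta$ and $\bar t$. It therefore equals the corresponding operator of the reversed city, which is its adjoint. So $K_v$ is a self-adjoint contraction and $Y_v\ge0$.

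The same description shows that two or more events occur in $(0,v)$ with probability $O(v^2)$. Thus $Y_v/v\to A$ as $v\to0$, where $A\ge0$ and $2\langle F,AF\rangle$ is the value of $Q$ for the observable $F$.

#### S3.2 Past and future are almost independent

Let $v\le\delta/2$, $u=v/\bar t$ and $\beta=u/(1-u)<1$. We claim that, as quadratic forms,

$$(1-\beta)(1-K_v^2)\le Y_{2v}\le(1+\beta)(1-K_v^2). \tag{S2}$$

Give each driver who is busy at time $0$ two marks. The mark $U^+$ records the destination and return time if the return occurs in $(0,v)$, and is empty otherwise. The mark $U^-$ records the origin and booking time if the booking occurred in $(-v,0)$, and is empty otherwise. Given $n(0)$, the pairs of marks are independent across drivers. Each mark is nonempty with probability $u$. They are never both nonempty, because trips last at least $2v$.

Take functions $\xi^\pm$ of $U^\pm$, shifted so that they vanish on the empty mark. Then $\xi^+\xi^-=0$, so their covariance is $-\mathbb E\xi^+\,\mathbb E\xi^-$. Also $(\mathbb E\xi^\pm)^2\le u\,\mathbb E(\xi^\pm)^2$, which is equivalent to $(\mathbb E\xi^\pm)^2\le\beta\,\mathrm{Var}\,\xi^\pm$. The correlation is therefore at most $\beta$ in absolute value.

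Witsenhausen's theorem [17] states that if such a bound holds for all functions of each of several independent pairs, it also holds between any function of all first marks and any function of all second marks.

Let $g^\pm$ be the expectation of $f(n(\pm v))$ given the full state at time $0$. By the Markov property, $\mathbb E[g^+g^-]=\langle f,K_{2v}f\rangle$. The variable $g^+$ depends only on $n(0)$ and the marks $U^+$. By S1, $g^-$ depends only on $n(0)$ and the marks $U^-$. Given $n(0)$, both have mean $K_vf$, and their conditional variances average to at most $\|f\|^2-\|K_vf\|^2$. Witsenhausen's theorem and the Cauchy–Schwarz inequality now yield

$$\big|\langle f,K_{2v}f\rangle-\|K_vf\|^2\big|\le\beta\big(\|f\|^2-\|K_vf\|^2\big).$$

This holds for every $f$ and proves Eq. (S2).

#### S3.3 Doubling the time step

Put $Z_v=Y_v/(1-v/\bar t)$. The upper bound in Eq. (S2), applied at $v/2$, gives $Y_v\le1+u/(2-u)\le1+u$. For $0\le y\le1+u$,

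$$(2-y)(1-u+y)-2(1-u)=y(1+u-y)\ge0.$$

Apply this to the eigenvalues of $Y_v$. Since $1-\beta=(1-2u)/(1-u)$, the lower bound in Eq. (S2) gives

$$Z_{2v}\ge\frac{Y_v(2-Y_v)}{1-u}\ge2Y_v(1-u+Y_v)^{-1}=\psi(Z_v),\qquad\psi(z)=2-\frac2{1+z}.$$

The map $\psi$ preserves the order of positive semidefinite matrices, because inversion reverses it. Its $j$th iterate is $2^jz/[1+(2^j-1)z]$. Starting from $v=\delta/2^j$ and letting $j\to\infty$, we obtain

$$Z_\delta\ge\delta A(1+\delta A)^{-1}.$$

Now choose $F=(1+\delta A)^{-1}f$. Then

$$\|f-F\|^2+\delta\langle F,AF\rangle=\langle f,\delta A(1+\delta A)^{-1}f\rangle\le\frac{\gamma(\delta)}{2(1-\delta/\bar t)}.$$

Apply Eq. (S1) to $F$ with $\nu=1/2$ and $h=1_{(0,t]}$. The triangle and Cauchy–Schwarz inequalities give

$$\sqrt{\gamma(t)}\le2\|f-F\|+2\sqrt{t\langle F,AF\rangle}\le2\sqrt{1+t/\delta}\,\sqrt{\|f-F\|^2+\delta\langle F,AF\rangle}.$$

The last two displays prove Eq. (5).

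For sharpness, let one driver shuttle between two zones with fixed trip time $T$ and booking rate $k$, and observe $f=n_1-n_2$. Each trip produces two unit steps of equal sign, a time $T$ apart. As $k\to0$, we have $\gamma(\delta)\sim2k\delta$, and $\gamma(t)\sim k[4(t-T)+2T]$ for $t\ge T$. The ratio $(2t-T)/\delta$ is asymptotic to the bound when $t\gg T\gg\delta$. ∎

### S4. Hidden and exposed withholding

#### S4.1 A pause after every ride

Let $\tau'=\min\{\tau,\tau^*\}$. Counting the pause as part of the trip turns the market into an honest city with trip time $T+\tau'$. By Eq. (8), with $x=n/N$,

$$\frac{\pi(n)}{\pi(n-1)}=\frac{1-x+1/N}{(\bar t+\tau')\rho(x)}.$$

The function $\rho$ is positive and nondecreasing. For each $\eta>0$ and large $N$, the ratio is therefore uniformly above one for $x\le x_\tau-\eta$ and uniformly below one for $x\ge x_\tau+\eta$. So $x$ concentrates at $x_\tau\ge x^*>0$. The mean earning rate $\mathbb E[R(P(x))1_{x>0}]$ tends to $R(p_\tau)$. ∎

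#### S4.2 Higher earnings are exposed

Write $\langle\cdot\rangle$ for the time average over $[0,L]$, so that $\sigma^2=\langle p^2\rangle-\langle p\rangle^2$.

In an honest city, Eq. (4) with $h=\pm m1_{(s,t]}$ gives

$$\mathbb E\big[\cosh\big(m[p(t)-p(s)]\big)\,e^{-m^2V}\big]\le1.$$

Average over $s,t\in[0,L]$. The average of $[p(t)-p(s)]^2$ is $2\sigma^2$, and $y\mapsto\cosh(m\sqrt y)$ is convex. Jensen's inequality and summation over $m$ give $\mathbb E\mathcal T\le1$, which proves the first claim of (b).

Now take any strategy. Let $B$ be the number of bookings in $[0,L]$, with trip times $T_1,\dots,T_B$. Put

$$\kappa=p_s/x_{\rm th},\qquad d=\min\{\varepsilon/(4\lambda_0),\kappa\},\qquad\eta=d/(4\kappa),$$

and fix $L\ge(t_{\max}+\tau)/\eta$. The booking rate is at most $N\rho(x)\le N\lambda_0$, and fares and trip times are bounded. The compensated sums over bookings therefore have variance $O(N)$, uniformly over strategies. By Chebyshev's inequality, outside an event of probability at most $C/N$,

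$$\Pi\le\langle R(p)\rangle+\frac\varepsilon2,\qquad\frac1{NL}\sum_{k=1}^B(T_k+\tau)\le(\bar t+\tau)\langle\rho(x)\rangle+\eta,\qquad B\le2N\lambda_0L.$$

Assume these three bounds and $\Pi\ge R(p_\tau)+\varepsilon$. This is impossible if $\tau\ge\tau^*$, because $p_\tau$ then maximizes $R$. So let $\tau<\tau^*$.

*The mean price is high.* The function $R$ is concave and $0<R'(p_\tau)\le\lambda_0$. Hence $\langle p\rangle\ge p_\tau+2d$.

*The price cannot stay high.* Drivers spend at most $Nt_{\max}+\sum_kT_k$ on trips and at most $\tau(N+B)$ offline. The rest of their total time $NL$ is spent idle and online. With $g(x)=x+(\bar t+\tau)\rho(x)$, this gives

$$\langle g(x)\rangle\ge1-2\eta=1-d/(2\kappa).$$

The function $g$ has slope at least one and $g(x_\tau)=1$, while $P$ is nonincreasing and $\kappa$-Lipschitz. Thus $p>p_\tau+d$ implies $g(x)\le1-d/\kappa$. If $\varphi$ is the fraction of time with $p\le p_\tau+d$, then

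$$\langle g(x)\rangle\le1-d/\kappa+\varphi\,g(1).$$

Consequently $\varphi\ge d/(2\kappa g(1))$. During that time the price is at least $d$ below its mean, so

$$\sigma^2\ge\sigma_0^2:=\frac{d^3}{2\kappa g(1)}.$$

*The squared changes are small.* There are $B$ bookings, and at most $B+N$ each of returns, switches off and switches on. Each changes the price by at most $\kappa/N$. Thus $V\le C_1/N$ with $C_1=\kappa^2(8\lambda_0L+3)$.

The single term $m=\lfloor\sigma_0N/(\sqrt2C_1)\rfloor$ now gives

$$\ln\mathcal T\ge\frac{\sigma_0^2}{2C_1}N-O(\ln N).\qquad∎$$

#### S4.3 Short pauses still pay

Since $R(p^*)>R(p_{\rm base})$, we can choose $0<\tau'\le\tau$ and $\zeta>0$ such that $|x-x^*|\le2\lambda_0\tau'$ implies $x>0$ and $R(P(x))\ge R(p_{\rm base})+\zeta$. Let $\ell=\tau'+2/\lambda_0$, and start with all drivers idle.

At each time $k\ell$, all but $\lfloor Nx^*\rfloor$ of the idle drivers pause for a time $\tau'$. This pulse is skipped if there are too few idle drivers, or if one of them has already paused since their last ride.

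Assign a trip time to every request, whether booked or not. The trips under way are then a subset of the customers of a stationary $M/G/\infty$ queue with arrival rate $N\lambda_0$. The occupancy of this queue is Poisson with mean $N\lambda_0\bar t<N(1-x_{\rm th})$, and its arrivals and departures are each Poisson processes. By the uniform law of large numbers, the following hold with probability tending to one, uniformly in $k\ge1$:

1. The occupancy stays below $N(1-x_{\rm th})$ on $[(k-1)\ell,(k+1)\ell]$.
2. More than $N$ requests arrive between $(k-1)\ell+\tau'$ and $k\ell$.
3. Arrivals and departures in $[k\ell,k\ell+\tau']$ each number fewer than $\frac32N\lambda_0\tau'$.

By the first property, the fare outside pulses is $p_{\rm base}$ and every request there is booked. By the second and the dispatch order, every earlier participant has had a ride before $k\ell$, so the pulse takes place. By the third, $|x-x^*|\le2\lambda_0\tau'$ throughout the pulse for large $N$.

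The mean earning rate in each period is therefore at least

$$(1-o(1))\,\big[R(p_{\rm base})+\zeta\tau'/\ell\big],$$

which proves (c). ∎
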